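# The Sample Complexity of Tracking a Graph through Low-Rank Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based interpolation of spatial-temporal signals needs a graph that is kept up to date from few observations. A recent model assumes that consecutive adjacency matrices differ by a low-rank matrix. We determine how much data this assumption saves. Suppose a positive graph on $N$ nodes undergoes updates of rank $r$, and $n$ Gaussian graph signals are observed after each update, each on a random constant fraction of the nodes. Up to logarithmic factors, the minimax error per node is
$$\min\Big\{\frac rn,\ \frac1n+\sqrt{\frac{r}{Nn}}\Big\},$$
both for estimating the graph and for interpolating signals. The result holds for any number of updates and requires no sparsity, incoherence or bounded condition number. In particular, about $1/\epsilon$ signals per update are necessary and sufficient for error $\epsilon$ at every rank from $2$ to $\epsilon N$. The main tool is a structure theorem: graphs related by low-rank updates share a common core whose Laplacian each of them dominates, up to a constant and outside few directions. The optimal estimator is not computationally efficient.

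**Index Terms:** Time-varying graphs, graph signal interpolation, low-rank matrices, minimax estimation, spectral sparsification

## I. Introduction

In *graph signal processing* (GSP), missing samples are restored using a graph that describes which nodes behave alike [1]. When these relationships change, the graph has to be learned again, usually from a few incomplete signals. Temporal priors are meant to reduce the data needed for this. Earlier priors ask that the change in the adjacency matrix be small in Frobenius norm [2] or sparse [3]. Bagheri, Cheung, Eadie and Ortega [4], [5] instead ask that it have *low rank*. They support this model with experiments, but leave open how many signals it requires.

Two estimates are readily available for the number of signals needed to reach error $\epsilon$ per node. An update of rank $r$ has about $Nr$ parameters, which suggests $r/\epsilon$ signals. Alternatively, any Laplacian can be learned from scratch from $O(\epsilon^{-2}\log N)$ complete signals [6]. Together these suggest that the prior stops helping at rank about $1/\epsilon$.

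We show that it keeps its full value up to rank $\epsilon N$. With $n$ partially observed signals per update, the minimax error is, up to logarithmic factors,
$$\psi=\frac1n\min\Big\{r,\ 1+\sqrt{nr/N}\Big\}.\tag{1}$$
Equivalently, the number of signals needed per update is $\min\{r/\epsilon,\ 1/\epsilon+r/(N\epsilon^2)\}$. Neither expression depends on the number of updates, although the accumulated change may soon have full rank.

Three obstacles stand in the way. A low-rank change of the adjacency matrix can alter every degree, so the Laplacian may change by a full-rank matrix. An estimation error that is negligible for one graph may therefore be large for the next. Finally, the usual reweighting of observed entries to correct for missing data adds noise that is large for ill-conditioned graphs. Our contributions are as follows:

- We prove that every family of graphs related by low-rank updates has a *common core* (Theorem 2). One approximation of the core serves the whole family.
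- By sparsifying cores at many time scales, we bound the metric entropy of entire graph sequences (Theorem 3).
- We convert entropy bounds into risk bounds for partially observed signals, with only logarithmic dependence on conditioning (Theorem 4).
- We prove a matching lower bound for all interpolators, including nonlinear ones (Appendix B).

Section II reviews related work. Section III defines the problem and states the main theorem. Section IV develops the estimator, and Section V concludes.

## II. Related Work

### A. Time-Varying Graph Learning

The methods in [2]–[5] are formulated as regularized optimization problems, without minimax guarantees. Zhou, Lafferty and Wasserman [7] prove consistency for sparse graphs that vary smoothly in time. Low-rank structure in a precision matrix [8], or in the difference of two [9], has been analyzed for latent-variable models. Those guarantees assume incoherence and require at least on the order of $N$ samples.

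### B. Static Graph Learning

The closest results concern a single graph and complete signals. Soloff, Guntuboyina and Jordan [10] obtain the minimax rate $\sqrt{\log N/n}$ in symmetrized Stein loss for M-matrices with correlations bounded away from one. Pavez [6] proves this upper bound for all Laplacians of connected graphs. Setting $r=N$ and $n\le N^2$ in (1) recovers the order $n^{-1/2}$, now in Stein loss and with missing samples. Echave-Sustaeta Rodríguez, Abiad and Röttger [11] apply spectral sparsification to fitted Gaussian models and bound the resulting Kullback–Leibler (KL) divergence. We use sparsifiers to count models.

### C. Tools

Our estimator is a tempered posterior, and the change of measure in its analysis is standard [12], [13]. The lower bound adapts the van Trees argument [14]. We also use three published theorems. Throughout, $c,C>0$ are absolute constants that may change from line to line.

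**Sparsification** [15]. For every Laplacian $L$ on $N$ nodes and $0<\epsilon<1$, some Laplacian $\tilde L$ with at most $CN/\epsilon^2$ edges satisfies $(1-\epsilon)L\preceq\tilde L\preceq(1+\epsilon)L$.

**Localization** [16, Theorem 1.5]. Consider a connected graph on $N\ge2$ nodes with Laplacian $L$, weights $a_e$ and incidence vectors $b_e$. The matrix with entries $\sqrt{a_ea_f}\,|b_e^\top L^+b_f|$ has spectral norm at most $C\log^2N$.

**Restricted eigenvalues** [17, Theorem 1]. Let $\xi_1,\dots,\xi_m$ be independent copies of a centered Gaussian vector $\xi\in\mathbb R^d$ with unit variances and arbitrary correlations. With probability at least $1-C\exp(-cm)$, all $v\in\mathbb R^d$ satisfy
$$\mathbb E(v^\top\xi)^2\le\frac Cm\Big[\sum_{s=1}^m(v^\top\xi_s)^2+\|v\|_1^2\log d\Big].\tag{2}$$

## III. Problem Formulation

### A. GSP Definitions

A *graph* on $\mathcal N=\{1,\dots,N\}$ is a symmetric nonnegative matrix $W$ with zero diagonal. Its Laplacian is $L(W)=\mathrm{diag}(W\mathbf 1)-W$. We write $\Gamma(\cdot)$ for rank, $\mathrm{Diag}(A)$ for the diagonal part of $A$, and $\|x\|_A^2=x^\top Ax$.

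As in [5], signals are Gaussian, and their precision matrix is the Laplacian plus a small multiple of the identity. After rescaling,
$$x\sim \mathrm N(0,\Sigma),\qquad \Sigma^{-1}=\Theta(W)=L(W)+I.$$
Edge weights are at most $\kappa\ge1$, and we put $K=1+N\kappa$.

It is convenient to add a ground node $0$, with $x_0=0$, joined to every node by an edge of weight one. For $e=\{i,j\}$ let $b_e^\top x=x_i-x_j$. Then $\Theta=\sum_ew_eb_eb_e^\top$.

For $U\subseteq\mathcal N$, the subvector $x_U$ has density $P_U$, covariance $\Sigma_U$ and precision $\Theta_U=\Sigma_U^{-1}$. The matrix $\Theta_U$ is a Schur complement of $\Theta$, so it is diagonally dominant. Thus
$$I\preceq\Theta_U\preceq KI,\qquad \Theta_U\preceq2\,\mathrm{Diag}(\Theta_U).\tag{3}$$
Since $\|x_U\|_{\Theta_U}^2$ is the least energy of an extension of $x_U$,
$$\sum_{e\subseteq U\cup\{0\}}w_e(b_e^\top x)^2\le\|x_U\|_{\Theta_U}^2\le\|x\|_\Theta^2.\tag{4}$$

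### B. Divergences between Graphs

Given graphs $W,W'$, let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $\Theta^{-1}\Theta'$. Define
$$\mathrm{KL}=\frac12\sum_k(\lambda_k-1-\log\lambda_k),\quad B=\frac12\sum_k\log\frac{1+\lambda_k}{2\sqrt{\lambda_k}},\quad \Lambda=\sum_k\frac{(\lambda_k-1)^2}{\lambda_k+1}.$$
Here $\mathrm{KL}=\mathrm{KL}(W\|W')$ is the KL divergence between the signal distributions, and $B=-\log\int\sqrt{PP'}$ is their Bhattacharyya distance. A subscript $U$ denotes the same quantity for the marginals on $U$.

Each summand vanishes to second order at $\lambda=1$ and is positive elsewhere. Comparing their behavior at $0$ and $\infty$ gives
$$\Lambda\le C\,\mathrm{KL},\qquad \mathrm{KL}\le C(B+\Lambda),\qquad \sum_k\min\Big\{1,\frac{(\lambda_k-1)^2}{\lambda_k+1}\Big\}\le CB.\tag{5}$$

### C. Slowly Time-Varying Graph Model

An initial graph $W^{(0)}$ is known. A sequence $W^{(1)},\dots,W^{(T)}$ is *admissible* if
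$$\sum_{t=1}^T\Gamma\big(W^{(t)}-W^{(t-1)}\big)\le rT.$$
At time $t$, we draw $n$ signals with precision $\Theta(W^{(t)})$. Each is observed on its own *mask* $S$, which contains every node independently with probability $p$. All signals and masks are independent. We therefore keep the spatial factor of the signal model in [5], and omit its factor coupling consecutive signals.

### D. Time-Varying Graph Signal Interpolation

A *tracker* outputs a graph $\hat W^{(t)}$ using $W^{(0)}$ and the data up to time $t$. Its graph risk is
$$\mathcal R_G=\frac1{NT}\sum_t\mathbb E\,\mathrm{KL}\big(W^{(t)}\|\hat W^{(t)}\big).$$

To evaluate interpolation, choose a time $t$ and a node $i$ uniformly. Draw a fresh signal $x$ from the time-$t$ model and a mask $S\subseteq\mathcal N\setminus\{i\}$ of rate $p$. An oracle that knows the graph predicts $m=\mathbb E[x_i\mid x_S]$, with mean squared error $\sigma^2$. An *interpolator* is any predictor $\hat x_i$ based on $W^{(0)}$, the data up to time $t$, and $(S,x_S)$. Its risk is
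$$\mathcal R_I=\mathbb E\log\rho,\qquad \rho=\frac{\mathbb E_x(\hat x_i-x_i)^2}{\sigma^2}=1+\frac{\mathbb E_x(\hat x_i-m)^2}{\sigma^2},$$
where $\mathbb E_x$ averages over the fresh signal only. Up to a constant factor, $\mathcal R_I$ is the average loss in decibels against the oracle.

Every tracker defines an interpolator: minimize $\|x\|^2_{\Theta(\hat W^{(t)})}$ subject to the observed values.

**Theorem 1.** *Let $N\ge4$, $2\le r\le N$ and $n,T\ge1$ be integers. Let $\kappa\ge1$, $0<p\le1$ and $\ell=\log(2Nn\kappa)$, and define $\psi$ by (1).*

*(a) There is a tracker such that, for every $W^{(0)}$ and every admissible sequence,*
$$\mathcal R_G\le Cp^{-7}\ell^6\psi,\qquad \mathcal R_I\le Cp^{-8}\ell^7\psi.$$

*(b) For some $W^{(0)}$, every tracker has worst-case risk $\mathcal R_G\ge cp^5\psi$, and every interpolator has worst-case risk $\mathcal R_I\ge cp^4\psi$. This holds even if all weights are at most $1$ and every update has rank at most $r$.*

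An unknown initial graph is covered by taking $W^{(0)}=0$ and replacing $r$ by $\min\{N,r+\lceil N/T\rceil\}$.

**Concrete Example:** The motivating update in [5] changes the edges at one node and has rank two. By part (b), such updates already require order $1/\epsilon$ signals each, so low rank alone cannot give vanishing error from one signal per update. By part (a), the same budget suffices, up to logarithms, when $\epsilon N$ nodes rewire arbitrarily at every update.

## IV. Algorithm Development

### A. A Common Core

We first show that if a graph contains a fixed share of each row of a low-rank matrix, then that share acts like a connection to ground, except in few directions.

**Lemma 1.** *Let $W$ be a graph. Let $F$ be a matrix of rank at most $R$, with $g_i=\sum_j|F_{ij}|$. Suppose that $\sum_j\min\{W_{ij},|F_{ij}|\}\ge g_i/6$ for all $i$. Then*
$$\sum_ig_ix_i^2\le24\,x^\top L(W)x$$
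*on a subspace of codimension at most $24R$.*

*Proof.* Take an Auerbach basis $f^1,f^2,\dots$ of the row space of $F$ in the $\ell_1$ norm. Thus $\|f^k\|_1=1$, and every $f$ in that space has coefficients bounded by $\|f\|_1$ in absolute value. With $\tau_j=\sum_k|f^k_j|$, we obtain $|F_{ij}|\le g_i\tau_j$ and $\sum_j\tau_j\le R$.

Let $G_{ij}=\min\{W_{ij},|F_{ij}|\}$, with row sums $u_i$ and column sums $v_j$. Then $G_{ij}\le6u_i\tau_j$. Omitting zero rows and columns,
$$\sum_{i,j}\frac{G_{ij}^2}{u_iv_j}\le6\sum_j\tau_j\le6R.$$
So the matrix $(G_{ij}/\sqrt{u_iv_j})$ has at most $24R$ singular values above $1/2$.

Write $\alpha^2=\sum_iu_ix_i^2$ and $\beta^2=\sum_jv_jx_j^2$. On a subspace of codimension at most $24R$, we have $|x^\top Gx|\le\alpha\beta/2$. There,
$$2x^\top L(W)x\ge\sum_{i,j}G_{ij}(x_i-x_j)^2\ge\alpha^2+\beta^2-\alpha\beta\ge\alpha^2/2.$$
The claim follows from $g_i\le6u_i$. ∎

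**Theorem 2 (common core).** *Let $\mathcal W$ be a finite family of graphs with weights at most $\kappa$. Suppose the rows of all their differences lie in one subspace of dimension at most $R$. Then there is a graph $\bar W$, with weights at most $\kappa$, such that every $W\in\mathcal W$ satisfies:*

1. *$\Gamma(W-\bar W)\le CR\ell$;*
2. *$\|x\|^2_{\Theta(\bar W)}\le337\,\|x\|^2_{\Theta(W)}$ on a subspace of codimension at most $CR\ell$.*

*Proof.* Let row $i$ of a matrix $M$ be row $i$ of a member of $\mathcal W$ that minimizes the degree of node $i$. We symmetrize $M$ by choosing, for each edge, which endpoint supplies its weight.

Put $Z=M-M^\top$ and $V_1=\mathcal N$. For $j\in V_k$ define
$$\mathrm{in}_k(j)=\sum_{i\in V_k}(Z_{ij})_+,\qquad \mathrm{out}_k(j)=\sum_{i\in V_k}(Z_{ji})_+,$$
and let $V_{k+1}=\{j\in V_k:\mathrm{in}_k(j)>2\,\mathrm{out}_k(j)\}$. The mass $\mu_k=\sum_{i,j\in V_k}(Z_{ij})_+$ satisfies
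$$\mu_{k+1}\le\sum_{j\in V_{k+1}}\mathrm{out}_k(j)\le\mu_k/2.$$
Stop at the first $h$ with $\mu_h\le1$. Since $\mu_1\le N^2\kappa$, we have $h\le C\ell$.

Let $k(j)$ be the largest $k\le h$ with $j\in V_k$. Write $\mathrm{in}(j)$ and $\mathrm{out}(j)$ for the values at $k=k(j)$. Set $\Xi_{ij}=1,\frac12,0$ according as $k(i)$ is greater than, equal to, or less than $k(j)$. With $\odot$ the entrywise product, define
$$\bar W=\Xi\odot M+(\Xi\odot M)^\top.$$
This is a graph with weights at most $\kappa$, because $\Xi_{ij}+\Xi_{ji}=1$.

*Rank.* Fix $W\in\mathcal W$. Put $L=L(W)$, $F=W-M$ and $g_i=\sum_j|F_{ij}|$. Then $\Gamma(F)\le R$, and $Z=F^\top-F$ has rank at most $2R$. The matrix $\Xi$ has at most $h$ distinct rows. Hence $W-\bar W=\Xi\odot F+(\Xi\odot F)^\top$ has rank at most $2hR$.

*Domination.* The row sums of $F$ are nonnegative by the choice of $M$. So the positive entries carry at least half of each $g_i$. Also $(F_{ij})_+\le W_{ij}$. Lemma 1 therefore gives
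$$\sum_ig_ix_i^2\le24\,x^\top Lx\tag{6}$$
on a subspace of codimension at most $24R$.

The quantity $M_{ij}-W_{ij}=-F_{ij}=Z_{ij}-F_{ji}$ is at most $|F_{ij}|$, and also at most $(Z_{ij})_++|F_{ji}|$. Therefore
$$\begin{aligned}x^\top\big(L(\bar W)-L\big)x&\le\sum_{k(i)\ge k(j)}(M_{ij}-W_{ij})_+(2x_i^2+2x_j^2)\\&\le4\sum_jg_jx_j^2+2\sum_j\mathrm{in}(j)x_j^2.\end{aligned}\tag{7}$$

If $k(j)=h$, then $\mathrm{in}(j)\le1$. If $k(j)<h$, then $\mathrm{in}(j)\le2\,\mathrm{out}(j)$. This is at most $4g_j$ unless $j$ belongs to
$$\mathcal J=\{j:k(j)<h,\ \mathrm{out}(j)>2g_j\}.$$

To handle $\mathcal J$, let $Z'_{ji}=Z_{ji}$ when $j\in\mathcal J$ and $i\in V_{k(j)}$, and let $Z'_{ji}=0$ otherwise. Then $\Gamma(Z')\le2hR$. Row $j\in\mathcal J$ of $Z'$ has $\ell_1$ norm $\mathrm{in}(j)+\mathrm{out}(j)\le3\,\mathrm{out}(j)$. Moreover $W_{ji}=M_{ji}+F_{ji}\ge(Z_{ji})_+-|F_{ji}|$, so
$$\sum_i\min\{W_{ji},|Z'_{ji}|\}\ge\mathrm{out}(j)-g_j\ge\mathrm{out}(j)/2.$$
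Thus Lemma 1 applies to $Z'$. It gives $\sum_{j\in\mathcal J}\mathrm{in}(j)x_j^2\le24\,x^\top Lx$ on a subspace of codimension at most $48hR$.

On the intersection of the two subspaces, (7) is at most $(12\cdot24+48)\,x^\top Lx+2\|x\|^2$. This proves the second claim. ∎

### B. Covering the Graph Sequences

**Lemma 2.** *For $N^{-1/2}\le\epsilon\le1$, each graph with weights at most $\kappa$ can be assigned an* $\epsilon$-label *from a set of size $\exp(CN\ell/\epsilon^2)$, with the following property. If $W$ and $W'$ have the same label, then corresponding degrees differ by at most $1/N$, and $|x^\top(\Theta'-\Theta)x|\le\epsilon\|x\|_\Theta^2$ for all $x$.*

*Proof.* Take a sparsifier of accuracy $\epsilon/8$. Its weights are bounded by its degrees, and so by $2N\kappa$. Round them down to multiples of $\epsilon/(8N)$, which changes its Laplacian by at most $\epsilon/8$ in norm. The label consists of this rounded graph and the degrees of $W$ rounded down to multiples of $1/N$. Equal labels give $|x^\top(\Theta'-\Theta)x|\le\frac\epsilon8\|x\|^2_{\Theta+\Theta'}$. This first implies $\Theta'\preceq\frac97\Theta$, and then the claim. ∎

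For a single update, the lemma already explains (1). Two rank-$r$ updates of $W^{(0)}$ with equal labels have nearly equal degrees. Their precision matrices then differ appreciably in only $O(r)$ directions, so their divergence is about $r\epsilon^2$. We balance $nr\epsilon^2$ against the label length $N/\epsilon^2$. Common cores allow us to keep this balance over arbitrarily many updates.

**Theorem 3.** *Given $W^{(0)}$, there is a finite set $\Omega$ of admissible sequences such that every admissible sequence satisfies*
$$\mathcal H:=\log|\Omega|+n\min_{\omega\in\Omega}\sum_t\mathrm{KL}\big(W^{(t)}\|W_\omega^{(t)}\big)\le C\ell^2NnT\psi.\tag{8}$$

*Proof.* We assign a code to each admissible sequence, and let $\Omega$ contain one sequence for each code that occurs. The code always includes the ranks of the updates, which contribute at most $T\log(N+1)$ to $\log|\Omega|$.

*Case $n\le Nr$.* Put $\delta=\sqrt{Nr/n}\ge1$. Let $J\ge0$ be the largest integer with $2^J\delta\le\max\{\delta,\min\{N,rT\}\}$. Then $2^J\le N$ and $2^J\le1+rT/\delta$.

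Record a $\frac12$-label of every $W^{(t)}$. For each $j=0,\dots,J$, partition $\{1,\dots,T\}$ greedily into maximal intervals whose internal updates have total rank at most $2^j\delta$. Each interval except the last, together with the next update, uses rank more than $2^j\delta$. So there are at most $1+rT/(2^j\delta)$ intervals. For each interval, record a $2^{-j/2}$-label of a common core of its graphs. Summing the label lengths gives
$$\log|\Omega|\le C\ell^2T(N+Nr/\delta).\tag{9}$$

Take two sequences with the same code and fix $t$. Let $W,W'$ be their graphs at time $t$, and put $\nu_k=|\lambda_k-1|$. The $\frac12$-labels give $\nu_k\le\frac12$. We will use the following consequence of the Courant–Fischer theorem. If $|x^\top(\Theta'-\Theta)x|\le\alpha\|x\|_\Theta^2$ on a subspace of codimension $d$, then at most $2d$ of the $\nu_k$ exceed $\alpha$.

Let $\bar W,\bar W'$ be the level-$j$ cores for the interval containing $t$. By Theorem 2, there is a subspace of codimension at most $C\ell2^j\delta$ on which
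$$Wx=\bar Wx,\qquad W'x=\bar W'x,\qquad \|x\|^2_{\Theta(\bar W)}\le337\|x\|_\Theta^2.$$
The degrees of $W,W'$ agree to within $1/N$, as do those of $\bar W,\bar W'$. On this subspace, therefore,
$$|x^\top(\Theta'-\Theta)x|\le\big|x^\top\big(\Theta(\bar W')-\Theta(\bar W)\big)x\big|+\tfrac2N\|x\|^2\le339\cdot2^{-j/2}\|x\|_\Theta^2.$$
Consequently,
$$\#\{k:\nu_k>339\cdot2^{-j/2}\}\le C\ell2^j\delta,\qquad 0\le j\le J.$$

In addition, $\Gamma(W-W')\le2rT$, and only the degrees contribute on the kernel of $W-W'$. Hence
$$\#\{k:\nu_k>1/N\}\le\min\{N,4rT\}\le8\cdot2^J\delta.$$

Split the $\nu_k$ at these thresholds. Each range above $1/N$ contributes at most $C\ell\delta$ to $\sum_k\nu_k^2$, and the remaining values contribute at most $1/N$. Since $\nu_k\le\frac12$,
$$\mathrm{KL}(W\|W')\le\sum_k\nu_k^2\le C\ell^2\delta.$$
With (9), this gives $\mathcal H\le C\ell^2TN(1+\sqrt{nr/N})$. This proves (8), because $\sqrt{nr/N}\le r$ in this case.

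*Case $n>Nr$.* Now $\psi=r/n$. Record the nonzero eigenvalues of each update and corresponding orthonormal eigenvectors, to precision $(2Nn\kappa)^{-10}$. Whenever $N$ divides $t$, record all entries of $W^{(t)}$ to the same precision. Then $\log|\Omega|\le C\ell NrT$. Rounding errors accumulate over fewer than $N$ updates. Equal codes therefore give $\|\Theta'-\Theta\|\le1/(Nn)$, and hence $\mathrm{KL}\le1/n$, at every time. ∎

### C. Estimation from Partial Observations

Let $\pi_t$ be the distribution on $\Omega$ proportional to the *square root* of the likelihood of all observations up to time $t$. The tracker draws $\omega\sim\pi_t$ and outputs $\hat W^{(t)}=W_\omega^{(t)}$.

For general Gaussian distributions, hiding one coordinate can erase all evidence that two models differ. For graph signals, a random mask retains a definite share of that evidence. The reason is that $U\mapsto B_U$ has a self-bounding property of the kind studied in [18].

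**Lemma 3.** *For graphs $W,W'$ with weights at most $\kappa$, and every $U\subseteq\mathcal N$,*
$$\sum_{i\in U}\big(B_U-B_{U\setminus i}\big)\le4B_U.\tag{10}$$
*Consequently, a mask $S$ of rate $p$ satisfies*
$$\mathbb E\exp(-B_S)\le\exp\big(-p^5B/(2\ell)\big).\tag{11}$$

*Proof.* Put $A=\Theta_U+\Theta'_U$, $\Delta=\Theta'_U-\Theta_U$ and $Y=(A^{-1/2}\Delta A^{-1/2})^2$. Simultaneous diagonalization gives
$$B_U=-\tfrac14\mathrm{Tr}\log(I-Y),\qquad H:=2(\Sigma_U+\Sigma'_U)^{-1}=\tfrac12(A-\Delta A^{-1}\Delta).$$
We also have $B_U=\frac12\log\det\frac{\Sigma_U+\Sigma'_U}2-\frac14\log\det(\Sigma_U\Sigma'_U)$. By the cofactor formula,
$$d_i:=B_U-B_{U\setminus i}=\frac12\log\frac{\sqrt{(\Theta_U)_{ii}(\Theta'_U)_{ii}}}{H_{ii}}.$$
Data processing gives $d_i\ge0$. Since $H\succeq I$, (3) gives $d_i\le\ell/2$.

The unit vectors $u_i=A^{1/2}\mathbf e_i/\sqrt{A_{ii}}$ satisfy $\sum_iu_iu_i^\top\preceq2I$, by (3). The arithmetic–geometric mean inequality and Jensen's inequality give
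$$d_i\le-\tfrac12\log(1-u_i^\top Yu_i)\le-\tfrac12u_i^\top\log(I-Y)\,u_i.$$
Summing over $i$ proves (10).

Now put $\beta=1/(2\ell)$, and let $G(q)=\mathbb E\exp(-\beta B_S)$ for a mask of rate $q$. Since $\beta d_i\le\frac14$, we have $\exp(\beta d_i)-1\le\frac54\beta d_i$. Differentiating the product measure and applying (10),
$$\begin{aligned}-qG'(q)&=\mathbb E\sum_{i\in S}\big[\exp(-\beta B_{S\setminus i})-\exp(-\beta B_S)\big]\\&\le5\,\mathbb E\big[\beta B_S\exp(-\beta B_S)\big]\le-5G\log G.\end{aligned}$$
The last step uses concavity of $-v\log v$. Thus $-q^{-5}\log G(q)$ is nonincreasing, and $-\log G(p)\ge p^5\beta B$. Since $\beta\le1$, (11) follows. ∎

Lemma 3 controls $B$, which grows only logarithmically in a large eigenvalue $\lambda_k$. The KL divergence grows linearly. We close this gap using localization of electrical flows, and obtain a risk bound that applies to any temporal prior.

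**Theorem 4.** *Let $\Omega$ be any finite set of graph sequences. Suppose these sequences and the true sequence have weights at most $\kappa$, and define $\mathcal H$ as in (8). There is an absolute constant $C_0$ such that, if $np^2\ge C_0\ell^5$, the tracker satisfies*
$$\mathcal R_G\le\frac{C\ell}{p^7}\cdot\frac{\mathcal H}{NnT}+\frac{C\ell^5}{np^2}.$$

The proof is in Appendix A.

### D. From Graph Error to Interpolation Error

Define the truncated risk $\mathcal R_0=\mathbb E\min\{1,\rho-1\}$. Every interpolator satisfies $\mathcal R_0\le2\mathcal R_I$.

**Lemma 4.** *The interpolator defined by any tracker satisfies $\mathcal R_0\le C\mathcal R_G/p$ and $\mathcal R_I\le2\ell\,\mathcal R_0$.*

*Proof.* Fix the true graph $W$, the estimate $W'$, and a set $U$. For $i\in U$, let $m_i,m'_i$ be their predictions of $x_i$ from $x_{U\setminus i}$, and let $\rho_i$ be the error ratio. Put $\theta_i=(\Theta_U)_{ii}$, $\theta'_i=(\Theta'_U)_{ii}$ and $\Delta=\Theta'_U-\Theta_U$. Then
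$$(\Delta x_U)_i=(\theta'_i-\theta_i)(x_i-m_i)+\theta'_i(m_i-m'_i).$$
The two terms are independent and centered. With $a=\theta'_i/\theta_i$, we obtain
$$\frac{\mathbb E(\Delta x_U)_i^2}{\theta_i+\theta'_i}=\frac{(a-1)^2+a^2(\rho_i-1)}{1+a}\ge\frac16\min\{1,\rho_i-1\},$$
by considering $a<\frac12$ and $a\ge\frac12$ separately.

By diagonal dominance of $\Theta_U+\Theta'_U$, the left sides sum to at most $2\Lambda_U$. By (5) and data processing, this is at most $C\,\mathrm{KL}(W\|W')$. Averaging over a mask $U$ of rate $p$ proves the first claim.

The error $x_i-m'_i$ is a linear form whose coefficient vector has squared norm at most $2$, again by diagonal dominance. Since $\Sigma\preceq I$ and $\theta_i\le K$, we have $\rho_i\le2K$. Hence $\log\rho_i\le2\ell\min\{1,\rho_i-1\}$. ∎

### E. Algorithm Summary

If $np^2\ge C_0\ell^5$, construct $\Omega$ from Theorem 3, sample from $\pi_t$ at each time, and interpolate using the sampled graph. Theorems 3 and 4 give $\mathcal R_G\le Cp^{-7}\ell^5\psi$, since $\psi\ge1/n$.

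Otherwise, output the empty graph. Then all $\lambda_k$ lie in $[1/K,1]$, so $\mathcal R_G\le\ell\le C_0p^{-2}\ell^6\psi$.

In both cases, Lemma 4 completes the proof of Theorem 1(a). Part (b) is proved in Appendix B.

## V. Conclusion

For a constant sampling rate, we determined the minimax error of graph tracking and signal interpolation under low-rank updates, up to logarithmic factors. When $nr\le N$, the error is about $1/n$, the same as for learning one number per node. It does not grow with the number of updates.

Our estimator sums over exponentially many sequences, and we do not know whether a polynomial-time method attains (1). We have not optimized the powers of $p$ and $\ell$, and the theorem does not cover temporally correlated signals.

## Appendix A: Proof of the Risk Bound

We prove Theorem 4. For a true graph $W$ and a candidate $W'$, put $A=\Theta+\Theta'$ and $a_e=w_e+w'_e$, including the ground edges. Define
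$$z=A^{-1}(\Theta'-\Theta)x,\qquad q(S,x)=\sum_{e\subseteq S\cup\{0\}}a_e(b_e^\top z)^2.$$
Then $\mathbb E\|z\|_A^2=\Lambda$. The quantity $q$ depends on hidden samples and is used only in the analysis.

**Step 1: an exponential moment.** We claim that for every fixed $S$,
$$\mathbb E_x\Big[\sqrt{P'_S(x_S)/P_S(x_S)}\,\exp\big(q(S,x)/24\big)\Big]\le\exp(CB).\tag{12}$$

Pad $\Theta_S$ and $\Theta'_S$ with zeros to size $N$. The measure $P\sqrt{P'_S/P_S}$ has mass at most one. It is proportional to a centered Gaussian with precision
$$\tilde\Theta=\Theta+\tfrac12(\Theta'_S-\Theta_S)\succeq\tfrac12(\Theta+\Theta'_S).$$

In coordinates where $\Theta=I$ and $\Theta'=\mathrm{diag}(\lambda_k)$, the map $x\mapsto z$ multiplies coordinate $k$ by $(\lambda_k-1)/(\lambda_k+1)$. Hence $\|z\|_\Theta\le\|x\|_\Theta$ and $\|x-z\|_{\Theta'}\le\|x\|_\Theta$. By (4),
$$q(S,x)\le\|z\|_\Theta^2+2\|x\|_{\Theta'_S}^2+2\|x-z\|_{\Theta'}^2\le6\|x\|_{\tilde\Theta}^2.$$
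So the eigenvalues $\mu_k$ of the quadratic form $q(S,\cdot)$ relative to $\tilde\Theta$ lie in $[0,6]$.

We also have $q\le\|z\|_A^2$ and $\tilde\Theta\succeq\Theta/2$. By Courant–Fischer, after sorting both lists, $\mu_k\le2(\lambda_k-1)^2/(\lambda_k+1)$. Thus (5) gives $\sum_k\mu_k\le CB$. The left side of (12) is therefore at most $\prod_k(1-\mu_k/12)^{-1/2}\le\exp(CB)$.

**Step 2: change of measure.** Let $Q_t(\omega)$ be the square root of the likelihood ratio of $\omega$ to the truth, for the observations at time $t$. Put
$$Z_t=\frac1{|\Omega|}\sum_\omega\prod_{u\le t}Q_u(\omega),\qquad \Phi_t=-\mathbb E\log\frac{Z_t}{Z_{t-1}}.$$
Keeping only the minimizer in (8) in the sum $Z_T$, and using data processing, gives $\sum_t\Phi_t\le\mathcal H$.

Suppose $X(\omega)$ depends only on the time-$t$ signals and masks, and $\mathbb E[Q_t(\omega)\exp X(\omega)]\le1$ for every $\omega$. Since $\pi_t=\pi_{t-1}Q_tZ_{t-1}/Z_t$, Jensen's inequality and independence from the past give
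$$\mathbb E\,\mathbb E_{\omega\sim\pi_t}X(\omega)-\Phi_t\le\log\mathbb E\sum_\omega\pi_{t-1}(\omega)Q_t(\omega)\exp X(\omega)\le0.$$

Let $(S_s,x_s)$, $s=1,\dots,n$, be the time-$t$ masks and signals. By (11), we may take $X=np^5B/(2\ell)$. By (12), we may also take $X=\frac1{24}\sum_sq(S_s,x_s)-CnB$. With $W=W^{(t)}$ and $W'=\hat W^{(t)}$, these choices give
$$\mathbb EB\le\frac{2\ell\,\Phi_t}{np^5},\qquad \mathbb E\sum_sq(S_s,x_s)\le\frac{C\ell\,\Phi_t}{p^5}.\tag{13}$$

**Step 3: from $q$ to $\Lambda$.** For each pair $f\subset\{0,\dots,N\}$, put $\sigma_f^2=b_f^\top\Sigma b_f$ and $\xi_f=b_f^\top x/\sigma_f$. For each pair $e$, condition on the masks and apply (2) to the signals with $e\subseteq S_s\cup\{0\}$.

By a Chernoff bound and a union bound, there is an event of probability at least $1-CN^2\exp(-cnp^2)$ on which every $e$ has at least $np^2/2$ such signals and (2) holds for them. This event does not depend on $W'$.

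We have $b_e^\top z=v_e^\top\xi$, where $(v_e)_f=(b_e^\top A^{-1}b_f)(w'_f-w_f)\sigma_f$. Since $|w'_f-w_f|\le a_f$,
$$\sqrt{a_e}\,\|v_e\|_1\le\sum_f\sqrt{a_ea_f}\,|b_e^\top A^{-1}b_f|\cdot\sqrt{a_f}\,\sigma_f.$$
The matrix $A$ is the grounded Laplacian of a connected graph on $N+1$ nodes with weights $a_e$. The localization theorem therefore gives
$$\sum_ea_e\|v_e\|_1^2\le C\ell^4\sum_fa_f\sigma_f^2=C\ell^4\sum_k(1+\lambda_k)\le C\ell^4(\Lambda+4N).$$

Multiply (2) for $v_e$ by $a_e$, and sum over $e$. On the event above, simultaneously for all $W'$,
$$\Lambda\le\frac C{np^2}\Big[\sum_sq(S_s,x_s)+\ell^5(\Lambda+N)\Big].$$
For large $C_0$, the term $\Lambda$ on the right can be absorbed into the left.

Outside the event we use $\Lambda\le NK$. For large $C_0$, this contributes at most $1/n$ in expectation. Now (5) and (13) give
$$\mathbb E\,\mathrm{KL}\big(W^{(t)}\|\hat W^{(t)}\big)\le\frac{C\ell\,\Phi_t}{np^7}+\frac{C\ell^5N}{np^2}.$$
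Summing over $t$ proves the theorem. ∎

## Appendix B: Proof of Optimality

We show that every interpolator has worst-case risk $\mathcal R_0\ge cp^4\psi$. Theorem 1(b) then follows from Section IV-D.

At even times, let the graph be $W^{(0)}$. At each odd time, add to $W^{(0)}$ a fixed pattern of edges between *hubs* and *leaves*, with fresh independent weights. Each weight has density
$$\alpha^{-1}\cos^2\big(\pi(w-2\alpha)/(2\alpha)\big),\qquad w\in[\alpha,3\alpha].$$
We will use at most $r/2$ hubs, so every update has rank at most $r$. We will also use at least $N/4$ leaves. It then suffices to bound the Bayes risk at one odd time and one leaf $i$. Since $\sigma^2\le1$, this risk is at least
$$\varepsilon=\mathbb E\min\{1,(\hat x_i-m)^2\}.$$

**Step 1: an information inequality.** Let $w=(w_{ij})_j$ be the weights from $i$ to its hubs. Let $Y$ contain all other weights, the training data, the interpolator's randomness, and the test observation $(S,x_S)$. As a function of $w$, the joint density $f(w,Y)$ is proportional to the prior times $n+1$ marginal likelihoods.

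Choose a vector $v=v(S,x_S)$ supported on the observed hubs of $i$. Write
$$\partial=\sum_jv_j\frac{\partial}{\partial w_{ij}},\qquad L_v=\sum_jv_jb_{\{i,j\}}b_{\{i,j\}}^\top.$$
Differentiating the linear system for the conditional mean of the hidden samples gives
$$\partial m=\sigma^2\sum_jv_j(x_j-m).\tag{14}$$

Let $\phi$ clip its argument to $[-1,1]$. Integration by parts in $w$ gives
$$\mathbb E[\phi(\hat x_i-m)\,\partial\log f]=\mathbb E[\phi'(\hat x_i-m)\,\partial m].$$
Here $\mathbb E\phi^2=\varepsilon$, and $\phi'=1$ except with probability at most $\varepsilon$. With $\mathcal I=\mathbb E(\partial\log f)^2$, the Cauchy–Schwarz inequality yields
$$\varepsilon\ge\frac{(\mathbb E\,\partial m)^2}{2\mathcal I+2\,\mathbb E(\partial m)^2}.\tag{15}$$

The prior and its gradient vanish on the boundary, so $\mathcal I=-\mathbb E\,\partial^2\log f$. Up to a constant, each marginal log-likelihood is
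$$\tfrac12\log\det\Theta+\log\int\exp(-\|x\|_\Theta^2/2),$$
where the integral is over the hidden samples. The second term is convex in $w$. Each likelihood therefore contributes at most $\frac12\mathrm{Tr}[(\Sigma L_v)^2]$ to $-\partial^2\log f$.

The negative second derivative of each log-prior is nonnegative and has mean $\pi^2/\alpha^2$. Thus
$$\mathcal I\le n\,\mathbb E\,\mathrm{Tr}[(\Sigma L_v)^2]+\frac{\pi^2}{\alpha^2}\sum_j\sup_W\mathbb E[v_j^2\mid W].\tag{16}$$

**Step 2: one hub.** Put $s=\min\{r,\sqrt{nr/N}\}$, so that $\psi\le(1+s)/n$. First suppose $s\le8$.

Take one hub $j$ and $\lfloor(N-1)/2\rfloor$ leaves, with $\alpha=1/3$. Let $W^{(0)}$ join each leaf $i$ to its own partner $i'$ by an edge of weight one. Set $v_j=2x_j-x_{i'}$ if $j,i'\in S$, and $v_j=0$ otherwise.

When both nodes are observed, $m=(x_{i'}+w_{ij}x_j)/(2+w_{ij})$. Hence $\partial m=v_j^2/(2+w_{ij})^2$. The variance of $2x_j-x_{i'}$ lies in $[\frac12,5]$, because $\Theta_{i'i'}=2$ and $\Sigma\preceq I$. Therefore
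$$\mathbb E\,\partial m\ge p^2/18,\qquad \mathbb E(\partial m)^2\le C,\qquad \mathcal I\le Cn.$$
By (15), $\varepsilon\ge cp^4/n\ge cp^4\psi$.

**Step 3: many hubs.** Now suppose $s>8$. Choose an even integer $h\in[s/4,s/2]$, and put
$$g=\lfloor r/(2h)\rfloor,\qquad u=\lfloor N/(2g)\rfloor,\qquad \alpha=1/(3h).$$
Take $W^{(0)}=0$ and $g$ disjoint complete bipartite graphs, each with $h$ hubs and $u$ leaves. The choices ensure that
$$gh\le r/2,\qquad N/4\le gu\le N/2,\qquad h\le u,\qquad hu\le2Nh^2/r\le n/2.$$

Leaves have degree at most one, and hubs have degree between $u/(3h)$ and $u/h$. Sum the inequality $x_j^2\le2(x_k-x_j)^2+2x_k^2$ over the weighted edges from hubs $j$ to leaves $k$. This gives $\mathrm{Diag}(\Theta)\preceq4\Theta$. Together with (3), it shows that $\Sigma$ is within constant factors, in the semidefinite order, of the diagonal matrix equal to $\tau=h/u$ on hubs and $1$ elsewhere.

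Pair the hubs of $i$. For each pair $j,j'$ with both members observed, set $v_j=-v_{j'}=x_j-x_{j'}$. Set all other entries to zero. Then $\sum_jv_j=0$, and (14) gives $\partial m=\sigma^2\|v\|^2/2$, where $\frac12\le\sigma^2\le1$. Gaussian moment bounds give
$$\mathbb E\,\partial m\ge cp^2h\tau,\qquad \mathbb E(\partial m)^2\le C(h\tau)^2,\qquad \mathbb E[v_j^2\mid W]\le C\tau.$$

Also $L_v=\mathrm{diag}(v)-\mathbf e_iv^\top-v\mathbf e_i^\top$, so $\mathrm{Tr}[(\Sigma L_v)^2]\le C\tau\|v\|^2$. By (16), $\mathcal I\le Ch\tau(n\tau+h^2)$. Finally, (15) gives
$$\varepsilon\ge\frac{cp^4h}{n+hu+h}\ge\frac{cp^4h}n\ge cp^4\psi.\qquad∎$$

## References

[1] A. Ortega, P. Frossard, J. Kovačević, J. M. F. Moura, and P. Vandergheynst, "Graph signal processing: Overview, challenges, and applications," *Proc. IEEE*, 2018.

[2] V. Kalofolias, A. Loukas, D. Thanou, and P. Frossard, "Learning time varying graphs," *ICASSP*, 2017.

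[3] K. Yamada, Y. Tanaka, and A. Ortega, "Time-varying graph learning based on sparseness of temporal variation," *ICASSP*, 2019.

[4] S. Bagheri, G. Cheung, T. Eadie, and A. Ortega, "Joint signal interpolation/time-varying graph estimation via smoothness and low-rank priors," *ICASSP*, 2024.

[5] S. Bagheri, G. Cheung, T. Eadie, and A. Ortega, "Low-rank updates in slowly time-varying graphs for spatial-temporal signal interpolation," arXiv:2606.24011, 2026.

[6] E. Pavez, "Laplacian constrained precision matrix estimation: Existence and high dimensional consistency," *AISTATS*, 2022.

[7] S. Zhou, J. Lafferty, and L. Wasserman, "Time varying undirected graphs," *Machine Learning*, 2010.

[8] V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Latent variable graphical model selection via convex optimization," *Ann. Statist.*, 2012.

[9] S. Na, M. Kolar, and O. Koyejo, "Estimating differential latent variable graphical models with applications to brain connectivity," arXiv:1909.05892, 2019.

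[10] J. A. Soloff, A. Guntuboyina, and M. I. Jordan, "Covariance estimation with nonnegative partial correlations," arXiv:2007.15252, 2020.

[11] I. Echave-Sustaeta Rodríguez, A. Abiad, and F. Röttger, "Spectral sparsification of Laplacian-constrained Gaussian and Hüsler–Reiss graphical models," arXiv:2606.16681, 2026. See also arXiv:2605.17154.

[12] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, 1991.

[13] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, 2006.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[15] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[16] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," *SODA*, 2018, arXiv:1708.01632.

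[17] G. Raskutti, M. J. Wainwright, and B. Yu, "Restricted eigenvalue properties for correlated Gaussian designs," *J. Mach. Learn. Res.*, 2010.

[18] S. Boucheron, G. Lugosi, and P. Massart, "A sharp concentration inequality with applications," *Random Structures & Algorithms*, 2000.
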